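# CONTINUOUS SELECTIONS OF EFFICIENT POINT MULTIFUNCTIONS AND THE DIMENSION OF THE PARAMETER SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask when an efficient point of a closed bounded convex set in an ordered Banach space can be chosen continuously as the set varies continuously in the Hausdorff metric. Over a non-discrete finite-dimensional metrizable parameter space, this is always possible if and only if the ordering cone is fully regular, and the chosen points can then be strictly efficient. For the positive cone of an infinite-dimensional space $L^q$, $1<q<\infty$, the parameter space matters. The metrizable spaces over which strictly efficient continuous selections always exist are exactly those with property C, and over the Hilbert cube there may be no continuous efficient selection at all. The last result rests on Dranishnikov's dimension-raising cell-like map. For an arbitrary pointed closed convex cone in $L^q$, $1<q<\infty$, continuous efficient selections always exist over all metrizable parameter spaces if and only if the cone has a bounded base.

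**Key words:** *efficient point multifunction, continuous selection, strictly efficient point, fully regular cone, property C, cell-like map*

**Mathematics Subject Classification:** *90C29, 90C31, 54C65, 46B40, 54F45*

---

## 1 Introduction

We study whether a single efficient point of a convex vector optimization problem can be followed continuously as the data change.

Throughout, $Y$ is a real Banach space with closed unit ball $B$, $K\subset Y$ is a pointed closed convex cone, and $P$ is a nonempty metrizable space. We write $a\le y$ for $y-a\in K$ and put
$$\Delta(y)=\operatorname{dist}(y,K).$$
The function $\Delta$ is sublinear and $1$-Lipschitz.

**Definition 1.1.** Let $y\in A\subset Y$.

(i) The point $y$ is *efficient*, written $y\in E(A|K)$, if $A\cap(y-K)=\{y\}$.

(ii) (see [3]) It is *strictly efficient*, written $y\in E_1(A|K)$, if $a_n\in A$ and $\Delta(y-a_n)\to0$ imply $a_n\to y$.

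For $F:P\rightrightarrows Y$, put $\mathcal F(p)=E(F(p)|K)$ and $\mathcal F_1(p)=E_1(F(p)|K)$. Thus $\mathcal F_1(p)\subset\mathcal F(p)$. We call $\mathcal F$ the *efficient point multifunction*.

**Definition 1.2.** The pair $(P,K)$ has the *selection property* (SP) if $\mathcal F$ admits a continuous selection whenever $F:P\rightrightarrows Y$ has nonempty closed bounded convex values and is continuous in the Hausdorff metric. It has the *strict selection property* (strSP) if the same is true of $\mathcal F_1$.

The stability theory of $\mathcal F$ has concentrated on semicontinuity; see Bednarczuk [2, 3] and, for convex sets, Miglierina and Molho [18]. Chuong, Yao and Yen [8, Theorem 4.9] derive lower semicontinuity at $p_0$ from a continuity assumption on $F$, a local domination property, and the inclusion
$$\mathcal F(p_0)\subset\operatorname{cl}\mathcal F_1(p_0).\tag{1.1}$$
Such results do not produce a selection. The values of $\mathcal F$ are in general neither convex nor closed, so Michael's theorem [17] is unavailable.

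A related line of work concerns the connectedness of efficient sets [16, 20, 23]. Its conclusions in the norm topology typically require compactness of the set or a bounded base of the cone. A bounded base also guarantees that closed bounded convex sets have strictly efficient points [7], [9, Prop. 3.5]. However, the positive cones of $\ell^q$ and $L^q[0,1]$, $1<q<\infty$, have no bounded base. Daniilidis, De Bernardi and Miglierina [9] showed that for $\ell^2_+$ the efficient set of a weakly compact convex set can have an isolated point.

After the preliminaries of Sect. 2, we prove three results.

- In Sect. 3 we show that for non-discrete finite-dimensional $P$, each of (SP) and (strSP) is equivalent to full regularity of $K$. This holds in every Banach space, and it extends to non-discrete $P$ with property C. It does not require $\mathcal F$ to be lower semicontinuous.
- In Sect. 4 we show that (strSP) forces $P$ to have property C, provided that $K$ contains an unconditional basic sequence with superreflexive span.
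- In Sect. 5 we show that for the same cones even (SP) fails when $P$ contains a Hilbert cube.

Theorem 5.5 combines these results for arbitrary cones in $L^q(\mu)$, $1<q<\infty$. In particular, if $K=L^q_+[0,1]$ and the parameter ranges over a Banach space, then (SP) holds exactly when that space is finite-dimensional.

## 2 Preliminaries

**Definition 2.1.** (i) $F$ is *Hausdorff upper semicontinuous* (H-usc) at $p_0$ if, for each $\varepsilon>0$, we have $F(p)\subset F(p_0)+\varepsilon B$ for all $p$ near $p_0$.

(ii) $F$ is *$(-K)$-lower semicontinuous* at $p_0$ if, for each $a_0\in F(p_0)$ and $\varepsilon>0$, every $F(p)$ with $p$ near $p_0$ contains a point $a$ with $\Delta(a_0-a)<\varepsilon$.

(iii) A set $A$ is *$K$-coercive* if $A\cap(tB-K)$ is bounded for every $t>0$.

(iv) $F$ is *admissible* if it satisfies (i) and (ii) at every point and its values are nonempty, closed, convex and $K$-coercive.

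Conditions (i) and (ii) together form assumption $(A_2)$ of [8]. The multifunctions in Def. 1.2 are admissible.

**Definition 2.2.** (i) $K$ is *normal* if there is $\kappa\ge1$ such that $0\le u\le v$ implies $\|u\|\le\kappa\|v\|$.

(ii) $K$ is *fully regular* if every norm bounded monotone sequence converges.

(iii) $K$ *has a bounded base* if some nonzero $\varphi\in Y^*$ satisfies $\varphi(k)\ge\|k\|$ for all $k\in K$.

The following facts are classical (see [13]). We include the proof because it is used again below.

**Proposition 2.3.** (i) *A cone with a bounded base is fully regular, and a fully regular cone is normal.*

(ii) *Let $K$ be normal and let $(x_n)$ be decreasing. If the sets $A_N=\overline{\operatorname{conv}}\{x_n\mid n>N\}$ have a common point, then $(x_n)$ converges. In particular, a normal cone in a reflexive space is fully regular.*

*Proof.* (i) For a bounded monotone sequence, $\sum\|x_{n+1}-x_n\|\le\sum|\varphi(x_{n+1}-x_n)|<\infty$. If $K$ is not normal, there are $u_n,v_n$ with
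$$0\le u_n\le v_n,\qquad\|u_n\|=1,\qquad\|v_n\|\le2^{-n}.\tag{2.1}$$
Then $u_1,\ v_1,\ v_1+u_2,\ v_1+v_2,\dots$ is bounded, increasing and divergent.

(ii) A common point $z$ satisfies $z\le x_n$ for all $n$. Choose a finite convex combination $c$ of the $x_n$ with $\|c-z\|<\varepsilon$. For large $n$ we have $z\le x_n\le c$, so $\|x_n-z\|\le\kappa\varepsilon$. For a bounded sequence in a reflexive space, a common point exists by weak compactness. □

**Definition 2.4** (see [1]). $P$ has *property C*, or is a *C-space*, if for every sequence $(\mathcal U_n)$ of open covers there are families $\mathcal V_n$ of pairwise disjoint open sets such that each member of $\mathcal V_n$ lies in a member of $\mathcal U_n$ and $\bigcup_n\mathcal V_n$ covers $P$.

Dimension always means covering dimension. Finite-dimensional metrizable spaces have property C, and the Hilbert cube $Q=[0,1]^{\mathbb N}$ does not. Open subsets of metrizable C-spaces are C-spaces. See [1, 11] for these facts.

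**Theorem 2.5** (Uspenskij [21]). *Let $P$ be a paracompact C-space, $T$ a topological space, and $\Gamma\subset P\times T$ an open set whose fibers over $P$ are nonempty and contractible. Then $\Gamma$ contains the graph of a continuous map $P\to T$.*

Standard facts about Banach spaces are taken from [12, 15].

## 3 Full Regularity and the Existence of Selections

**Theorem 3.1.** *Let $F$ be admissible. Suppose that either*

(a) *$K$ is fully regular and $P$ is a C-space, or*

(b) *$K$ has a bounded base.*

*Then the following hold.*

(i) *Let $y:P\to Y$ and $r:P\to\mathbb R$ be continuous, with $\operatorname{dist}(y(p),F(p)+K)<r(p)$ for all $p$. Then $\mathcal F_1$ has a continuous selection $s$ with $\Delta(y(p)-s(p))<r(p)$ for all $p$.*

(ii) *Every continuous selection of $\mathcal F_1$ defined on a closed, possibly empty, subset of $P$ extends to a continuous selection of $\mathcal F_1$ on $P$.*

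The proof uses nested sections, in the manner of Brézis and Browder [5]. Case (b) is close in spirit to parametric variational principles such as that of Veselý [22]. The main point is case (a), where no linear functional need control the norm on $K$.

For $\xi=(y,r)\in Y\times\mathbb R$, define the section
$$S(p,\xi)=\{a\in F(p)\mid\Delta(y-a)<r\},$$
and let $\Omega=\{(p,\xi)\mid S(p,\xi)\ne\emptyset\}$. On $\Omega$ put
$$D(p,\xi)=\operatorname{diam}S(p,\xi),\qquad R(p,\xi)=\sup_{a\in S(p,\xi)}\|y-a\|.$$
Both are finite by coercivity, and $D\le2R$. A continuous map $\xi:P\to Y\times\mathbb R$ is called *feasible* if its graph lies in $\Omega$.

Write $(y',r')\prec(y,r)$ if $\Delta(y-y')<r-r'$. This relation is transitive, and its graph is open and convex. Moreover,
$$\xi'\prec\xi\quad\Longrightarrow\quad\operatorname{cl}S(p,\xi')\subset S(p,\xi).\tag{3.1}$$

In the next three lemmas $F$ is admissible.

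**Lemma 3.2.** *The function $(p,y)\mapsto\operatorname{dist}(y,F(p)+K)$ is continuous. The set $\Omega$ is open and has convex fibers over $P$. The multifunction $S$ is H-usc on $\Omega$, so $D$ and $R$ are upper semicontinuous there.*

*Proof.* The distance equals $\inf_{a\in F(p)}\Delta(y-a)$, and it is convex and $1$-Lipschitz in $y$. It is lower semicontinuous in $p$ by Def. 2.1(i) and upper semicontinuous in $p$ by Def. 2.1(ii). The assertions about $\Omega$ follow.

Let $\xi_0=(y_0,r_0)$ and $a_0\in S_0:=S(p_0,\xi_0)$, and put $\gamma=r_0-\Delta(y_0-a_0)>0$. Suppose that
$$F(p)\subset F(p_0)+\varepsilon B,\qquad\|y-y_0\|\le\varepsilon,\qquad|r-r_0|\le\varepsilon.$$
Given $a\in S(p,(y,r))$, choose $a'\in F(p_0)$ with $\|a-a'\|\le\varepsilon$. Then $\Delta(y_0-a')<r_0+3\varepsilon$, so by convexity
$$a''=\frac{\gamma a'+3\varepsilon a_0}{\gamma+3\varepsilon}\in S_0.$$
Since $a'-a''=(3\varepsilon/\gamma)(a''-a_0)$, we obtain $\operatorname{dist}(a,S_0)\le\varepsilon(1+3\gamma^{-1}\operatorname{diam}S_0)$. □

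**Lemma 3.3.** *Let $\xi_0,\xi_1,\dots$ be feasible maps such that*
$$\xi_{n+1}(p)\prec\xi_n(p)\quad\text{and}\quad D(p,\xi_n(p))\to0\qquad\forall p\in P.\tag{3.2}$$
*Then $\mathcal F_1$ has a continuous selection $s$ with $s(p)\in S(p,\xi_0(p))$ for all $p$.*

*Proof.* Put $S_n(p)=S(p,\xi_n(p))$. By (3.1) and completeness, $\bigcap_nS_n(p)$ consists of one point $s(p)$.

Suppose that $a_i\in F(p)$ and $\Delta(s(p)-a_i)\to0$. The inequality defining $S_n(p)$ is strict, so for each $n$ we have $a_i\in S_n(p)$ for large $i$. Hence $a_i\to s(p)$, that is, $s(p)\in\mathcal F_1(p)$.

By Lemma 3.2, each $S_n$ is H-usc. Therefore
$$\limsup_{p\to p_0}\|s(p)-s(p_0)\|\le\operatorname{diam}S_n(p_0)$$
for every $n$, and $s$ is continuous. □

**Lemma 3.4.** *Suppose that $K$ is fully regular and $\dim P\le d<\infty$, or that $K$ has a bounded base. Then every feasible map $\xi_0$ is the first term of a sequence of feasible maps satisfying* (3.2).

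*Proof.* There is $c>0$ such that
$$\Big\|\sum_i\lambda_ik_i\Big\|\ge c\min_i\|k_i\|\tag{3.3}$$
for finite convex combinations of elements of $K$, provided in the first case that they have at most $d+1$ terms. Indeed, take $c=1/(\kappa(d+1))$ in the first case and $c=1/\|\varphi\|$ in the second.

Suppose that $\xi_n=(y_n,r_n)$ has been constructed, and put $R_n(p)=R(p,\xi_n(p))$. For each $\alpha\in P$ choose $a_\alpha\in S(\alpha,\xi_n(\alpha))$ with $\|y_n(\alpha)-a_\alpha\|>R_n(\alpha)-2^{-n}$. Then choose $0<t_\alpha<2^{-n-1}$ with $(a_\alpha,t_\alpha)\prec\xi_n(\alpha)$. By Lemma 3.2, all $p$ in some open neighborhood $U_\alpha$ of $\alpha$ satisfy
$$(p,(a_\alpha,t_\alpha))\in\Omega,\qquad(a_\alpha,t_\alpha)\prec\xi_n(p),\qquad\|y_n(p)-a_\alpha\|>R_n(p)-2^{-n}.\tag{3.4}$$
Take a locally finite partition of unity $(\lambda_\alpha)$ subordinate to $(U_\alpha)$. In the first case, take it so that at most $d+1$ of its members are nonzero at any point. Set
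$$\xi_{n+1}(p)=\sum_\alpha\lambda_\alpha(p)(a_\alpha,t_\alpha).$$
By convexity, $\xi_{n+1}$ is feasible and $\xi_{n+1}\prec\xi_n$. Also $0<r_{n+1}<2^{-n-1}$.

Fix $p$ and omit it from the notation. Whenever $\lambda_\alpha>0$, the vector $y_n-a_\alpha$ lies within $r_n$ of $K$. Thus (3.3) and (3.4) give
$$\|y_n-y_{n+1}\|\ge c\,(R_n-2^{-n}-r_n)-r_n.\tag{3.5}$$

We claim that $(y_n)$ converges. Write $y_n-y_{n+1}=k_n+b_n$ with $k_n\in K$ and $\|b_n\|<r_n-r_{n+1}$, so that $\sum\|b_n\|\le r_0$. Choose $a_n\in S(p,\xi_n)\subset S(p,\xi_0)$ and write $y_n-a_n=k_n'+b_n'$ with $k_n'\in K$ and $\|b_n'\|<r_n$. Then
$$0\le\sum_{i<n}k_i\le\sum_{i<n}k_i+k_n'=y_0-a_n-\sum_{i<n}b_i-b_n'.$$
The right-hand side is bounded in norm. By normality, the partial sums of $\sum k_i$ are bounded, and by full regularity they converge. This proves the claim.

Now (3.5) yields $R_n\to0$, and (3.2) follows. □

*Proof of Theorem* 3.1. (i) The map $\xi_0=(y,r)$ is feasible. In case (b), apply Lemmas 3.4 and 3.3.

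In case (a), we construct the sequence in (3.2) inductively. Given a feasible $\xi_n$, consider
$$\Gamma=\{(p,\xi)\in\Omega\mid\xi\prec\xi_n(p),\ D(p,\xi)<2^{-n}\}.$$
This set is open by Lemma 3.2. Its fiber $\Gamma_p$ lies in the nonempty convex set
$$C_p=\{\xi\mid(p,\xi)\in\Omega,\ \xi\prec\xi_n(p)\}.$$

Fix $p$, and let $h:\mathbb B^d\to C_p$ be continuous, where $\mathbb B^d$ is the closed Euclidean ball and $d\ge0$. Apply Lemma 3.4 to the constant multifunction with value $F(p)$ on $\mathbb B^d$, starting from $h$. The resulting diameters are upper semicontinuous functions on a compact space and decrease to zero. Hence they converge uniformly, and we obtain a continuous map $h':\mathbb B^d\to\Gamma_p$ with $h'\prec h$. In particular, $\Gamma_p\ne\emptyset$.

Every continuous map $\partial\mathbb B^d\to\Gamma_p$ extends to such a map $h$, because $C_p$ is convex. For $0<t\le1$ we have $(1-t)h+th'\prec h$. By (3.1), this homotopy stays in $\Gamma_p$ on $\partial\mathbb B^d$. Thus the given map is null-homotopic in $\Gamma_p$.

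So $\Gamma_p$ is path connected and has trivial homotopy groups. Being open in a Banach space, it is contractible [19]. Theorem 2.5 now supplies $\xi_{n+1}$, and Lemma 3.3 finishes the proof of (i).

(ii) Let $s_0$ be the given selection and $P_0$ its domain. If $P_0=\emptyset$, apply (i) with $y=0$ and $r(p)=\operatorname{dist}(0,F(p)+K)+1$. Otherwise, extend $s_0$ to a continuous map $y:P\to Y$ by Dugundji's theorem, and put
$$r(p)=\operatorname{dist}(y(p),F(p)+K)+\operatorname{dist}(p,P_0).$$
This function is continuous and vanishes on $P_0$. Define $s$ on the open set $P\setminus P_0$ by (i), and put $s=s_0$ on $P_0$.

It remains to consider $p_i\to p_0\in P_0$ with $p_i\notin P_0$. We have
$$\Delta(s_0(p_0)-s(p_i))\le\|y(p_0)-y(p_i)\|+r(p_i)\to0.$$
Since $F$ is H-usc, there are $a_i\in F(p_0)$ with $\|a_i-s(p_i)\|\to0$. Strict efficiency gives $a_i\to s_0(p_0)$. Hence $s(p_i)\to s(p_0)$. □

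Full regularity is also necessary.

**Theorem 3.5.** *Let $P$ be a non-discrete metrizable C-space, for instance $P=[0,1]$. The following are equivalent:*

(i) *$K$ is fully regular;*

(ii) *$(P,K)$ has* (strSP);

(iii) *$(P,K)$ has* (SP).

*Proof.* By Theorem 3.1, we only need to show that (SP) fails when $K$ is not fully regular.

Suppose first that $K$ is not normal (compare [9, Prop. 3.3]). Take $u_n,v_n$ as in (2.1), and distinct points $p_0,p_1,\dots$ with $p_n\to p_0$. For $n\ge1$, choose a continuous $\phi_n:P\to[0,1]$ that equals $1$ at $p_n$ and $0$ at every other $p_m$. Put
$$F(p)=\overline{\operatorname{conv}}\big(\{0\}\cup\{(1-\phi_n(p))v_n-u_n\mid n\ge1\}\big).$$
Since $\|v_n\|\to0$, this multifunction is Hausdorff continuous. We have $0\in F(p_0)\subset K$ and $-u_n\in F(p_n)\subset-u_n+K$. Hence $\mathcal F(p_0)=\{0\}$ and $\mathcal F(p_n)=\{-u_n\}$, so no selection is continuous.

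Suppose next that $K$ is normal. Take a bounded, decreasing, divergent sequence $(x_n)_{n\ge1}$ with distinct terms. The sets $A_N$ of Proposition 2.3(ii) have empty intersection. We show that $A_0$ has no efficient point.

Let $y\in A_0$. Approximate $y$ by convex combinations of the $x_n$, and pass to a subsequence along which the coefficient of each $x_n$ converges, say to $\lambda_n$. With $t_N=1-\sum_{n\le N}\lambda_n$, we obtain
$$y-\sum_{n\le N}\lambda_nx_n\in t_NA_N.$$
If $\lim t_N>0$, dividing by $t_N$ and passing to the limit gives a point of $\bigcap_NA_N$. Therefore $\sum\lambda_n=1$ and $y=\sum\lambda_nx_n$. The point $y'=\sum\lambda_nx_{n+1}$ belongs to $A_0$, and $y-y'\in K\setminus\{0\}$. Thus the constant multifunction $F\equiv A_0$ violates (SP). □

For convex values, we can now strengthen the conclusion of [8, Theorem 4.9] by applying Theorem 3.1(ii) to a single point.

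**Corollary 3.6.** *Under the assumptions of Theorem* 3.1, *every point of $\mathcal F_1(p_0)$ is the value at $p_0$ of a continuous selection of $\mathcal F$. If* (1.1) *holds, such values are dense in $\mathcal F(p_0)$.*

The next corollary should be compared with the isolated efficient point found in [9].

**Corollary 3.7.** *Let $K$ be fully regular and let $A$ be nonempty, closed and convex. Then $E_1(A|K)$ is nonempty if and only if $A$ is $K$-coercive. In that case it is path connected and all its homotopy groups are trivial.*

*Proof.* If $A$ is $K$-coercive, apply Theorem 3.1(ii) with $F\equiv A$, $P=\mathbb B^d$ and $P_0=\partial\mathbb B^d$.

Conversely, let $y\in E_1(A|K)$. Choose $\eta>0$ such that $a\in A$ and $\Delta(y-a)<\eta$ imply $\|a-y\|\le1$. For $a\in A\cap(tB-K)$, apply this to $y+\lambda(a-y)$ with $\lambda=\eta/(\|y\|+t+\eta)$. We get $\|a-y\|\le1/\lambda$. □

Theorem 3.1 covers problems for which lower semicontinuity fails.

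**Example 3.8.** Let $P=[0,1]$, $Y=\ell^2$ and $K=\ell^2_+$, with unit vectors $e_n$. Put $w_n(p)=2^{-n}\min\{1,|np-1|\}$ and
$$F(p)=\Big\{x\in B\ \Big|\ \sum_{n\ge1}w_n(p)|x_n|\le\tfrac14\Big\}.$$
The map $p\mapsto(w_n(p))_n$ is continuous into $\ell^2$, so $F$ is Hausdorff continuous. We have $-e_1/2\in\mathcal F(0)$. On the other hand, $w_n(1/n)=0$, so a point of $F(1/n)$ of norm less than one can be moved in the direction $-e_n$. Thus $\mathcal F(1/n)$ lies in the unit sphere, and $\mathcal F$ is not lower semicontinuous at $0$. It nevertheless has a continuous selection.

## 4 Property C and the Strictly Efficient Selections

The dimension of $P$ entered the proof through (3.3): an average of many long vectors of $K$ may be short. We now show that this is a real obstruction for the following class of cones.

**Definition 4.1.** The cone $K$ satisfies (U) if it contains an unconditional basic sequence whose closed linear span is superreflexive.

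The positive cone of an infinite-dimensional superreflexive Banach lattice satisfies (U), since it contains a disjoint sequence of nonzero vectors.

Whenever (U) holds, we denote the sequence by $(e_n)$ and its closed span by $X$. We renorm $X$ as follows. Take an equivalent uniformly convex norm on $X^*$ and replace it by its supremum over all changes of signs of the coordinates. The sign changes form a bounded group, so the new norm is still uniformly convex. The corresponding norm on $X$ is uniformly smooth and makes the basis $1$-unconditional. We rescale so that $\|e_n\|=1$.

Norms in $X$ and $X^*$ refer to this renorming from now on, and $B_X$ is the unit ball. Coordinates are denoted by $x_n$ and $f_n=f(e_n)$. Each $x\ne0$ has a unique norming functional $J(x)$ of norm one, and $J$ is norm-to-norm continuous.

**Theorem 4.2.** *If $K$ satisfies* (U) *and $(P,K)$ has* (strSP), *then $P$ is a C-space.*

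*Proof.* Index the basis by the countable set $\Sigma$ of eventually constant sequences $\sigma:\mathbb N\to\mathbb N$. Put
$$\varepsilon_l=\sup\Big\{\Big\|\sum_{\tau\in I}e_\tau^*\Big\|^{-1}\ \Big|\ I\subset\Sigma,\ |I|=l\Big\}\in(0,1].$$
Since $X^*$ does not contain the spaces $\ell_\infty^l$ uniformly, $\varepsilon_l\to0$. By unconditionality,
$$\|f\|=1\ \text{ and }\ |f_\tau|\ge t\text{ for }l\text{ indices }\tau\quad\Longrightarrow\quad t\le\varepsilon_l.\tag{4.1}$$

Let a sequence of open covers of $P$ be given, indexed as $\mathcal U_{l,i}$ with $1\le i\le l<\infty$. By Stone's theorem, $\mathcal U_{l,1},\dots,\mathcal U_{l,l}$ have a common open refinement $\bigcup_{j\in\mathbb N}\mathcal G_{l,j}$ in which each family $\mathcal G_{l,j}$ is disjoint. Let $O_{l,j}$ be the union of the members of $\mathcal G_{l,j}$. Take a locally finite partition of unity $(\psi_{l,j})_j$ subordinate to $(O_{l,j})_j$, and set
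$$u_{l,j}=1-\frac{\psi_{l,j}}{\max_{j'}\psi_{l,j'}},\qquad w_\sigma=\sup_l\varepsilon_l\,u_{l,\sigma(l)}.$$
The functions $w_\sigma:P\to[0,1]$ are equicontinuous, by local finiteness and because $\varepsilon_l\to0$. Since $\min_ju_{l,j}=0$ for each $l$, we also have $\inf_\sigma w_\sigma(p)=0$ for every $p$.

Define a Hausdorff continuous multifunction by
$$F(p)=\overline{\operatorname{conv}}\bigcup_{\sigma\in\Sigma}\big((1-w_\sigma(p))B_X-e_\sigma\big).$$
No point $x\in F(p)\cap B_X$ is strictly efficient. Indeed, $a_\sigma=(1-w_\sigma(p))x-e_\sigma$ belongs to $F(p)$, and $x-a_\sigma=e_\sigma+w_\sigma(p)x$. Along a sequence with $w_\sigma(p)\to0$, we get $\Delta(x-a_\sigma)\to0$ while $\|x-a_\sigma\|\to1$.

Let $s$ be a continuous selection of $\mathcal F_1$. Then $\|s(p)\|>1$, and $f(p)=J(s(p))$ is continuous. The definition of $F$ gives
$$1<\langle f(p),s(p)\rangle\le\sup_\sigma\big(1-w_\sigma(p)-f_\sigma(p)\big).$$
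Hence for every $p$ there is $\sigma$ with
$$|f_\sigma(p)|>w_\sigma(p).\tag{4.2}$$

For each nonempty finite $I\subset\Sigma$, fix an enumeration $\sigma_{I,1},\dots,\sigma_{I,|I|}$ and put
$$V_I=\Big\{p\ \Big|\ \min_{\tau\in I}|f_\tau(p)|>\sup_{\tau\notin I}|f_\tau(p)|\Big\}.$$
These sets are open, and those with a given value of $|I|$ are pairwise disjoint. Therefore
$$\mathcal V_{l,i}=\{V_I\cap G\mid|I|=l,\ G\in\mathcal G_{l,\sigma_{I,i}(l)}\}$$
is a disjoint family of open sets, each contained in a member of $\mathcal U_{l,i}$.

To see that these families cover $P$, take $p\in P$ and $\sigma$ as in (4.2). Let $I=\{\tau\mid|f_\tau(p)|\ge|f_\sigma(p)|\}$. By (4.1), the coordinates of $f(p)$ tend to zero, so $I$ is finite and $p\in V_I$. With $l=|I|$, (4.1) and (4.2) give
$$\varepsilon_l\,u_{l,\sigma(l)}(p)\le w_\sigma(p)<|f_\sigma(p)|\le\varepsilon_l.$$
Thus $p\in O_{l,\sigma(l)}$. If $\sigma=\sigma_{I,i}$, then $p$ belongs to a member of $\mathcal V_{l,i}$. □

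## 5 Cell-like Maps and the Nonexistence of Efficient Selections

Theorem 4.2 does not exclude selections that pass through efficient points which are not strictly efficient. The next theorem excludes these as well.

**Theorem 5.1.** *Suppose that $K$ satisfies* (U). *There is a Hausdorff continuous multifunction $F:Q\rightrightarrows Y$ with nonempty weakly compact convex values such that $\mathcal F$ has no continuous selection. Consequently,* (SP) *fails for every $P$ that contains a homeomorphic copy of $Q$.*

We use the following deep result.

**Theorem 5.2** (Dranishnikov [10]). *There exist a compact metrizable space $Z$ of infinite dimension and a continuous surjection $g:[0,1]^7\to Z$ which is cell-like, meaning that each fiber of $g$ contracts to a point inside each of its neighborhoods.*

To obtain this standard form of the result, one applies the Edwards–Walsh theorem to the infinite-dimensional compactum of cohomological dimension three constructed in [10]. This represents it as a cell-like image of a compactum of dimension at most three. One embeds the latter in $[0,1]^7$ and collapses the fibers.

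We shall let $g$ act on finitely supported measures. The idea of letting such a map act on finite linear combinations of points appears in Cauty's construction of a metric linear space that is not an absolute retract [6].

Regard $Z$ as a subset of $Q$, and let $\varrho$ be a metric on $Q$. Let $W$ be the Kantorovich distance between probability measures on $Z$. It induces the weak topology and satisfies $W(\delta_z,\delta_{z'})=\varrho(z,z')$. Moving each atom of a finitely supported measure by at most $\varepsilon$ changes the measure by at most $\varepsilon$ in this distance.

Let $M_k$ and $N_k$ be the compact spaces of probability measures supported on at most $k$ points of $[0,1]^7$ and of $Z$, respectively. The push-forward $g_*$ maps $M_k$ continuously onto $N_k$.

Each $M_k$ is homeomorphic to a finite polyhedron. Indeed, polynomials of degree less than $2k$ interpolate arbitrary data at $2k$ points. Hence the moments of degree less than $2k$ embed $M_k$ in a Euclidean space. The image is compact and semialgebraic, so it is triangulable [4].

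The next lemma adapts the usual approximate lifting argument for cell-like maps (see [14]).

**Lemma 5.3.** *For all $k,l\in\mathbb N$ and $\varepsilon>0$, there are $\eta>0$ and a continuous map*
$$h:L=\{\nu\in M_l\mid\operatorname{dist}_W(g_*\nu,N_k)\le\eta\}\to M_k$$
*such that $W(g_*h(\nu),g_*\nu)\le\varepsilon$ for all $\nu\in L$.*

*Proof.* Call the $W$-diameter of $g_*(C)$ the *size* of a set $C$. We first claim that for every $t>0$ there is $\omega(t)\in(0,t]$ such that each nonempty subset of $M_k$ of size at most $\omega(t)$ contracts inside a subset of $M_k$ of size at most $t$.

Let $\mu=\sum_im_i\delta_{z_i}\in N_k$, with distinct $z_i$ and $m_i>0$. Put
$$U=\{\nu\in M_k\mid W(g_*\nu,\mu)<t/2\}.$$
Choose a homotopy $H_\tau$ on the disjoint union of the fibers $g^{-1}(z_i)$ that contracts each of them inside the preimage of the open $t/2$-ball about $z_i$. Then $\nu\mapsto(H_\tau)_*\nu$ contracts the fiber $M_k\cap g_*^{-1}(\mu)$ to a point inside $U$.

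Since $U$ is open in a polyhedron, it is an absolute neighborhood retract. Hence some neighborhood of this fiber also contracts in $U$. By compactness, that neighborhood contains the preimage of an open neighborhood of $\mu$ in $N_k$. A Lebesgue number of the resulting cover of $N_k$ proves the claim.

Let $d=\dim M_l$. Put
$$t_d=\varepsilon/2,\qquad t_{i-1}=\omega(t_i)/2\quad(1\le i\le d),\qquad\eta=t_0/4.$$
Triangulate $M_l$ by simplices of size at most $\eta$. We define $h$ on the subcomplex formed by the simplices that meet $L$ and their faces.

For each vertex $v$, choose $h(v)\in M_k$ with $W(g_*h(v),g_*v)\le2\eta$. The image of the boundary of an edge then has size at most $5\eta\le\omega(t_1)$. So $h$ extends over the edge with image of size at most $t_1$.

Let $i\ge2$, and suppose that the $(i-1)$-simplices have images of size at most $t_{i-1}$. Any two facets of an $i$-simplex meet, so the image of its boundary has size at most $2t_{i-1}=\omega(t_i)$. Thus $h$ extends over it with image of size at most $t_i$.

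Finally, comparing $\nu\in L$ with a vertex of a simplex containing it gives $W(g_*h(\nu),g_*\nu)\le t_d+3\eta\le\varepsilon$. □

**Lemma 5.4.** *For every sequence $k_1<k_2<\cdots$ of positive integers, there are positive numbers $\varepsilon_1,\varepsilon_2,\dots$ with the following property. No continuous map $\mu$ from $Z$ to the probability measures on a fixed finite subset of $Z$ satisfies*
$$W(\mu(z),\delta_z)\le\varepsilon_1,\qquad\operatorname{dist}_W(\mu(z),N_{k_j})\le\varepsilon_{j+1}\qquad\forall z\in Z,\ \forall j\ge1.\tag{5.1}$$

*Proof.* A compact metric space that admits continuous maps with arbitrarily small fibers into a fixed $d$-dimensional polyhedron has dimension at most $d$ (see [11]). Since $\dim Z=\infty$, we can choose $\varepsilon_1>0$ so that every continuous map $Z\to M_{k_1}$ has a fiber of diameter greater than $4\varepsilon_1$.

Given $\varepsilon_j$, apply Lemma 5.3 with $k=k_j$, $l=k_{j+1}$ and $\varepsilon=\varepsilon_j/2$. Let $\eta_j$ and $h_j$ be the result, and put $\varepsilon_{j+1}=\frac12\min\{\eta_j,\varepsilon_j\}$.

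Suppose that $\mu$ satisfies (5.1). By downward induction we find continuous maps $\nu_j:Z\to M_{k_j}$ such that
$$W(g_*\nu_j(z),\mu(z))\le\varepsilon_j\qquad\forall z\in Z.$$
To start, take $j$ so large that the finite set has at most $k_j$ points. Choosing one $g$-preimage of each of these points lifts $\mu$ exactly.

Given $\nu_{j+1}$, we have $\operatorname{dist}_W(g_*\nu_{j+1}(z),N_{k_j})\le2\varepsilon_{j+1}\le\eta_j$. Hence $\nu_j=h_j\circ\nu_{j+1}$ is defined, and its error is at most $\varepsilon_j/2+\varepsilon_{j+1}\le\varepsilon_j$.

At the last step we obtain $W(g_*\nu_1(z),\delta_z)\le2\varepsilon_1$. So every fiber of $\nu_1$ has diameter at most $4\varepsilon_1$, a contradiction. □

*Proof of Theorem* 5.1. We construct $F$ so that a continuous efficient selection would produce a map excluded by Lemma 5.4.

*Step 1: the constants.* For a unit vector $x\in X$ and $f=J(x)$, put $m_n=f_nx_n$. Unconditionality gives $\sum|m_n|\le1=\sum m_n$. Thus $m$ is a probability measure on $\mathbb N$. As an element of $\ell^1$, it depends continuously on $x$. Define
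$$\beta(t)=\sup\{\|f-f'\|\mid f,f'\in X^*,\ \|f\|\le1,\ \|f'\|\le1,\ \|f+f'\|\ge2-t\}.$$
By uniform convexity, $\beta(t)\to0$ as $t\to0$. For $I\subset\mathbb N$, let $1_I$ denote the coordinate projection onto $I$. Taking $f'=f-1_If$ and evaluating $f+f'$ at $x$, we get
$$m(I)\le t\quad\Longrightarrow\quad\|1_If\|\le\beta(t).\tag{5.2}$$
Choose integers $k_1<k_2<\cdots$ with
$$2^j\beta(2/k_j)\le2^{-j-2}.\tag{5.3}$$
Take $(\varepsilon_j)$ from Lemma 5.4, and put $\gamma_j=\varepsilon_{j+1}/2$ for $j\ge0$.

*Step 2: the multifunction.* Let $(z_n)$ be dense in $Z$. For a bounded function $\phi$ on $Q$ and $x\in X$, write $\phi x=\sum_n\phi(z_n)x_ne_n$. For each $j\ge0$, take a finite continuous partition of unity $(\phi_{j,i})_i$ on $Q$ whose members have supports of diameter at most $\gamma_j$. For $p\in Q$, define
$$\Phi_p(x)=\sum_{j\ge0}2^{-j}\sum_i\|\phi_{j,i}x-\phi_{j,i}(p)x\|,\qquad F(p)=\{x\in B_X\mid\Phi_p(x)\le\tfrac14\}.$$
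Each $\Phi_p$ is a lower semicontinuous seminorm with values in $[0,\infty]$. So $F(p)$ is nonempty, convex and weakly compact. Put
$$\vartheta(p,p')=\sum_{j\ge0}2^{-j}\sum_i|\phi_{j,i}(p)-\phi_{j,i}(p')|.$$
Each inner sum is at most $2$, so $\vartheta$ is continuous. We have $\Phi_{p'}(x)\le\Phi_p(x)+\vartheta(p,p')\|x\|$. Hence $x\in F(p)$ implies $x/(1+4\vartheta(p,p'))\in F(p')$, and $F$ is Hausdorff continuous.

Suppose that $\mathcal F$ has a continuous selection $s$. Since $\Phi_{z_n}(e_n)=0$, a point of $F(z_n)$ of norm less than one can be moved within $F(z_n)$ in the direction $-e_n$. Therefore $\|s(z_n)\|=1$, and by continuity $\|s(z)\|=1$ for all $z\in Z$. Let $m(z)$ be the probability measure associated with $s(z)$ in Step 1.

*Step 3: concentration of $m(z)$ at every scale.* Fix $z\in Z$, and write $x=s(z)$, $f=J(x)$ and $m=m(z)$.

Let $\Lambda_0=\{n\mid\varrho(z,z_n)>\gamma_0\}$. If $\phi_{0,i}(z)>0$, then $\phi_{0,i}(z_n)=0$ for all $n\in\Lambda_0$. Hence, for every $i$,
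$$\|\phi_{0,i}x-\phi_{0,i}(z)x\|\ge\phi_{0,i}(z)\|1_{\Lambda_0}x\|.$$
Summing over $i$ gives
$$m(\Lambda_0)\le\|1_{\Lambda_0}x\|\le\Phi_z(x)\le\tfrac14.\tag{5.4}$$

For $j\ge1$, put
$$\theta_{j,n}(z)=m\{n'\mid\varrho(z_{n'},z_n)\le\gamma_j\},\qquad\Lambda_j=\{n\mid\theta_{j,n}(z)<2/k_j\}.$$
The functions $\theta_{j,n}$ are continuous in $z$. The bound $\Phi_z(x)\le\frac14$ yields
$$\sum_i\|\phi_{j,i}x\|\le1+2^{j-2}\le2^j.$$
Let $I_i=\{n\in\Lambda_j\mid\phi_{j,i}(z_n)>0\}$. If $n\in I_i$, then $m(I_i)\le\theta_{j,n}(z)<2/k_j$. By (5.2) and (5.3),
$$m(\Lambda_j)=\sum_i\langle1_{I_i}f,\phi_{j,i}x\rangle\le2^j\beta(2/k_j)\le2^{-j-2}.\tag{5.5}$$

*Step 4: the contradiction.* The set $\{m(z)\mid z\in Z\}$ is compact in $\ell^1$. Choose $n_0$ with $\sum_{n>n_0}m_n(z)\le\frac14$ for all $z$, and choose $j_0$ with $k_{j_0}\ge n_0$. Let $\chi(t)=\max\{0,\min\{1,t\}\}$. For $n\le n_0$, define the continuous function
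$$b_n(z)=m_n(z)\,\chi\Big(2-\frac{\varrho(z,z_n)}{\gamma_0}\Big)\prod_{j=1}^{j_0}\chi\big(k_j\theta_{j,n}(z)-1\big).$$
We have $b_n(z)=m_n(z)$ unless $n\in\Lambda_0\cup\dots\cup\Lambda_{j_0}$. Thus (5.4) and (5.5) give $\sum_{n\le n_0}b_n(z)\ge\frac14$, and
$$\mu(z)=\frac{\sum_{n\le n_0}b_n(z)\,\delta_{z_n}}{\sum_{n\le n_0}b_n(z)}$$
is a continuous family of probability measures on $\{z_1,\dots,z_{n_0}\}$.

The support of $\mu(z)$ lies within $2\gamma_0=\varepsilon_1$ of $z$. This gives the first inequality in (5.1).

For $1\le j\le j_0$, choose a maximal subset of the support whose mutual distances exceed $2\gamma_j$. The closed $\gamma_j$-balls about its points are disjoint. Each of its points $z_n$ satisfies $\theta_{j,n}(z)>1/k_j$, so it has fewer than $k_j$ points. By maximality, every atom of $\mu(z)$ lies within $2\gamma_j=\varepsilon_{j+1}$ of it. Hence $\operatorname{dist}_W(\mu(z),N_{k_j})\le\varepsilon_{j+1}$. For $j>j_0$ we have $\mu(z)\in N_{k_j}$.

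Thus (5.1) holds, contrary to Lemma 5.4. So $\mathcal F$ has no continuous selection.

Finally, if $Q\subset P$, Tietze's theorem gives a retraction of $P$ onto $Q$. Composing $F$ with it shows that (SP) fails for $(P,K)$. □

We can now collect the results for all cones in the spaces $L^q(\mu)$, which include every Hilbert space.

**Theorem 5.5.** *Let $K$ be a pointed closed convex cone in $Y=L^q(\mu)$, $1<q<\infty$, and let $P$ be a non-discrete metrizable space.*

(i) *If $K$ is not normal, then* (SP) *fails.*

(ii) *If $K$ is normal and has no bounded base, then* (strSP) *holds if and only if $P$ is a C-space. Property* (SP) *holds if $P$ is a C-space and fails if $P$ contains a Hilbert cube.*

(iii) *If $K$ has a bounded base, then* (strSP) *and* (SP) *hold.*

*Proof.* Assertion (i) is the first case in the proof of Theorem 3.5, which did not use property C. Assertion (iii) follows from Theorem 3.1.

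In (ii), $K$ is fully regular by Proposition 2.3. In view of Theorems 3.1, 4.2 and 5.1, it suffices to verify (U). Let $C$ be the set of unit vectors of $K$. We have $0\in\overline{\operatorname{conv}}\,C$, since otherwise separation would give a bounded base. As $K$ is pointed, $0$ is an extreme point of this weakly compact convex set. By Milman's theorem, $0$ lies in the weak closure of $C$. Since $C$ is relatively weakly compact, it contains a weakly null sequence.

The closed span of this sequence embeds in $L^q[0,1]$. By the Bessaga–Pełczyński principle, a subsequence is equivalent to a block sequence of the Haar basis, and so is an unconditional basic sequence. Its span is superreflexive because $Y$ is. □

**Corollary 5.6.** *Let $Y=L^q(\mu)$, $1<q<\infty$. There is a map $A\mapsto s(A)\in E(A|K)$, defined on all nonempty closed bounded convex subsets of $Y$ and continuous in the Hausdorff metric, if and only if $K$ has a bounded base.*

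*Proof.* If $K$ has a bounded base, apply Theorem 3.1 with the space of these sets as $P$. Conversely, such a map gives (SP) for $P=Q$, and Theorem 5.5 applies. □

**Example 5.7.** Let $P$ be a nonzero Banach space and $K=L^q_+[0,1]$.

- For $q=1$, the cone has a bounded base, and (SP) holds for every $P$.
- For $1<q<\infty$, (SP) holds exactly when $\dim P<\infty$, since every infinite-dimensional Banach space contains a Hilbert cube.
- For $q=\infty$, the cone is normal but not fully regular, and the proof of Theorem 3.5 shows that (SP) fails for every $P$.

Theorem 5.5 determines (strSP) completely in its setting. For (SP), case (ii) leaves undecided the spaces that lack property C but contain no Hilbert cube. We do not know whether (SP) fails for all of them.
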